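# From Lines to Quadratic Models of Noisy Functions: Boxes and Symmetric Norms

Claude

*Autonomous unpublished manuscript*

**Abstract**

Quadratic models of a noisy function can be obtained by fitting sampled values to within a tolerance, but the noise level that sets this tolerance is measured along lines. If a function is within $\omega$ of a quadratic on every segment of a trust region in $\mathbb R^n$, what tolerance guarantees that a model exists? For boxes, and uniformly for $\ell_p$ balls with $p\ge2$, we prove that the worst-case answer has exact order $\omega\log n$. This closes a gap left by Brudnyi and Kalton. For norms invariant under permutations and sign changes, we prove that the factor multiplying $\omega$ is polylogarithmic exactly when the norm is within a polylogarithmic factor of the $\ell_1$ norm or has polylogarithmic type 2 constant. In particular, the factor is at least a power of $n$ for each fixed $1<p<2$, which disproves a conjecture of Brudnyi and Kalton. We determine the exponent for $p\le4/3$. We also show that adding one linear constraint to a box can raise the factor to $\sqrt n$, up to logarithms.

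## 1 Introduction and Motivation

Model-based derivative-free methods [5] replace an objective $f$ on a convex trust region $K\subset\mathbb R^n$ by a quadratic $q(x)=q_0+g^Tx+\frac12x^THx$. When $f$ is noisy, Kannan and Wild [9] propose obtaining the coefficients from a sample set $\mathcal X\subset K$ by solving

$$\min_{q_0,g,H=H^T}\left\{\tfrac12\|H\|_F^2:\ |q(x)-f(x)|\le\epsilon,\ x\in\mathcal X\right\}.\tag{1}$$

This program is feasible exactly when $\epsilon\ge\underline\epsilon(\mathcal X,f)$, where for any set $S$ we write

$$\underline\epsilon(S,f)=\min_{q\text{ quadratic}}\ \sup_{x\in S}|q(x)-f(x)|.$$

One suggestion in [9] is to take for $\epsilon$ a small multiple of the noise level estimated as in [11]. That estimate comes from a difference table along a line. It measures the departure of $f$ from univariate polynomials, whereas (1) needs a single polynomial in all $n$ variables. Analyses of noisy models (see, e.g., [1, 9, 10]) begin with a decomposition of $f$ into a smooth part and an error, and so they do not address this passage.

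In this paper we study how large the multiple must be. We define the *line noise level* and the *tolerance factor* by

$$\omega(f)=\sup_{x,y\in K}\underline\epsilon([x,y],f),\qquad W(K)=\sup\{\underline\epsilon(K,f):\ f\in C(K),\ \omega(f)\le1\}.\tag{2}$$

Thus $W(K)$ is the smallest factor for which $\epsilon=W(K)\omega(f)$ makes (1) feasible for every continuous $f$ and every $\mathcal X\subset K$. A practical estimator inspects only a few lines. Upper bounds on $W$ therefore presuppose a noise bound that is valid on all segments, while lower bounds show what is lost even when such a bound is known.

Up to absolute factors, $W(K)$ is the quadratic Whitney constant of Brudnyi and Kalton [4]; related constants are studied in [6, 7]. Write $B_p^n$ for the unit ball of $\ell_p^n$. It is proved in [4] that $W(B_p^n)$ has order $\log n$ for $p=1$ and for each fixed $2\le p<\infty$. For the box $B_\infty^n$, the bounds obtained there have orders $\log n$ and $\log^2n$. Conjecture 2 of [4] asserts logarithmic growth for every $1\le p<\infty$ and every fixed degree of at least two.

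Our results for particular regions are as follows. The last three rows hold up to powers of $\log n$.

| Region $K$ | Order of $W(K)$ |
|---|---|
| Boxes, and $B_p^n$ for $p\ge2$ | $\log n$, uniformly in $p$ |
| $B_p^n$, $1<p\le4/3$ | $n^{1-1/p}$ |
| $B_p^n$, $4/3<p<2$ | at least $n^{2(p-1)(2-p)/p^2}$ |
| $\{x\in[0,1]^n:\sum_ax_a\le s\}$, $s=1,\dots,n$ | $\min(s,n/s)$ |

These examples illustrate a general dichotomy. Among norms invariant under permutations and sign changes, a polylogarithmic tolerance factor has only two possible causes: closeness to the $\ell_1$ norm, or a small type 2 constant.

In Section 2 we reduce upper bounds to a question about bilinear forms. Section 3 treats boxes, and Section 4 gives two constructions of functions that are far from all quadratics. We combine them in Section 5 to prove the dichotomy and the remaining rows of the table. Section 6 summarizes the results and what remains open.

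## 2 Preliminaries

Throughout, $K$ is a convex body, $L=\log(n+2)$, and $c,C$ denote positive absolute constants that may change from line to line. The factor $W$ is affinely invariant and is at least 1.

We use a standard consequence of Helly's theorem and linear programming duality. If $V$ is a finite-dimensional space of bounded functions on a set $S$, and $F$ is bounded, then

$$\operatorname{dist}_\infty(F,V)=\sup\Big\{\sum_jc_jF(s_j):\ \sum_j|c_j|\le1,\ \ \sum_jc_jv(s_j)=0\ \text{ for all }v\in V\Big\},\tag{3}$$

and families of $\dim V+1$ points $s_j\in S$ suffice. Hence all our lower bounds are witnessed by sample sets of $p_n+1$ points, where $p_n=(n+1)(n+2)/2$.

Let $w_d(K)$ be the supremum of the uniform distance from $f$ to the polynomials of degree less than $d$, taken over continuous $f$ whose $d$th differences along segments of $K$ are bounded by 1. Third differences are at most $8\omega(f)$, and Whitney's univariate theorem gives a reverse bound. Therefore $cw_3(K)\le W(K)\le Cw_3(K)$.

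The *type 2 constant* of a norm is the least $T_2$ such that $\mathbb E\|\sum_j\varepsilon_jx_j\|^2\le T_2^2\sum_j\|x_j\|^2$ for all finite families $x_j$, where the $\varepsilon_j$ are independent random signs. The following theorem collects the published results that we need.

**Theorem 2.1** ([3]; [4, Theorems 3.1 and 3.9 and Section 4]). *The following hold:*

1. *$W(K)\le C$ if $K$ has dimension at most two.*
2. *$w_2(K)\le CL$ for every $K$, and $w_2(B_p^n)\le C$ for $2\le p\le\infty$.*
3. *$W(B)\le CT_2^2L$ for the unit ball $B$ of any norm, and $W(B_p^n)\ge cL$ for $2\le p\le\infty$.*

The bound on $w_2$ for the box goes back to Kalton and Roberts [8]. The next lemma allows us to use discontinuous examples.

**Lemma 2.2.** *Every bounded Borel function $f$ on $K$ satisfies $\underline\epsilon(K,f)\le3W(K)\omega(f)$.*

*Proof.* Let $U$ be uniform on $K$, and let $f_\delta(x)=\mathbb Ef((1-\delta)x+\delta U)$. This function is continuous, and $\omega(f_\delta)\le\omega(f)$ by (3). On $[x,U]$, the function $f$ is within $\omega(f)$ of a quadratic bounded by $\|f\|_\infty+\omega(f)$. Hence
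$$\|f-f_\delta\|_\infty\le2\omega(f)+C\delta\big(\|f\|_\infty+\omega(f)\big).$$
Letting $\delta\to0$ gives $\underline\epsilon(K,f)\le(W(K)+2)\omega(f)$. □

Fix a norm with unit ball $B$. We call a Borel function $T:\mathbb R^n\times\mathbb R^n\to\mathbb R$ *almost bilinear* if $T(\lambda x,\mu y)=\lambda\mu T(x,y)$ for real $\lambda,\mu$, and there are linear functionals $\ell_y,\ell'_x$ with

$$|T(x,y)-\ell_y(x)|\le\|x\|\|y\|,\qquad|T(x,y)-\ell'_x(y)|\le\|x\|\|y\|\qquad\text{for all }x,y.$$

Comparison with $\ell_y$ shows that every integrable random vector $U$ satisfies

$$|\mathbb ET(U,y)-T(\mathbb EU,y)|\le2\|y\|\,\mathbb E\|U\|,\tag{4}$$

and likewise in the second argument.

Let $\beta(B)$ be the least number such that every almost bilinear $T$ is within $\beta(B)\|x\|\|y\|$ of a bilinear form. The form $\sum_ax_a\ell'_{e_a}(y)$, where the $e_a$ are the coordinate vectors, shows that

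$$\beta(B)\le1+2\max_{x\in B}\sum_a|x_a|\,\|e_a\|.\tag{5}$$

The following polarization result is proved in the appendix.

**Proposition 2.3.** *If $0\in K\subset B\subset K-K$, then*
$$W(K)\le Cw_2(K)\min\{1+\beta(B),\,W(B)\}.$$

## 3 Upper Bounds: Products and Thinning

In this section we determine the order of the tolerance factor for boxes.

**Theorem 3.1.** *For all $n\ge1$ and $2\le p\le\infty$,*
$$c\log(n+2)\le W(B_p^n)\le C\log(n+2).$$
*In particular, if $K$ is a box and $f\in C(K)$, then (1) is feasible for every $\mathcal X\subset K$ once $\epsilon\ge C\omega(f)\log(n+2)$.*

By Theorem 2.1 and Proposition 2.3, it suffices to prove that $\beta(B_p^n)\le CL$. The type 2 estimate loses a logarithm because normalized sums of independent points of the box can have norm of order $\sqrt{\log n}$. We use complex Riesz products, which stay bounded. Such products are familiar from Blei's proof of Grothendieck's inequality [2]. Here we show that the expected number of factors can be doubled at a bounded additive cost.

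### 3.1 Random products

Let $T$ be almost bilinear for $\|\cdot\|=\|\cdot\|_p$, and let $D$ be its distance from the bilinear forms on pairs of unit vectors. We may assume that $D>0$. After subtracting a nearest bilinear form, we have

$$|T(x,y)|\le D\|x\|\|y\|.\tag{6}$$

Apply (3), absorb the sign of each $c_j$ into the first vector of its pair, and multiply both vectors by a common random sign. This gives a finitely valued random pair of unit vectors $(X,Y)$, distributed as $(-X,-Y)$, with

$$\mathbb EXY^T=0,\qquad\mathbb ET(X,Y)\ge D/2.\tag{7}$$

For $p<\infty$ set $\sigma_a=(\mathbb E|X_a|^p+1/n)^{1/p}$, and for $p=\infty$ set $\sigma_a=1$. Then $\|\sigma\|^2\le2$, $\sigma_a\ge1/n$, and $X_a/\sigma_a$ has $L^p$ norm at most 1. Define $\tau$ from $Y$ in the same way.

Let $(X^j,Y^j)$ be independent copies of $(X,Y)$. With all operations taken componentwise, define vectors in $\mathbb C^n$ by

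$$P=\sigma\prod_{j=1}^N\Big(1+i\xi\frac{X^j}\sigma\Big),\qquad Q=\tau\prod_{j=1}^N\Big(1+i\eta\frac{Y^j}\tau\Big).$$

For fixed $N$,

$$\mathbb E\|P\|^2\le2(1+\xi^2)^N,\qquad\mathbb E\|Q\|^2\le2(1+\eta^2)^N.\tag{8}$$

This is immediate for $p=\infty$. For $2\le p<\infty$, the triangle inequality in $L^{p/2}$ gives $\mathbb E|1+i\xi X_a/\sigma_a|^p\le(1+\xi^2)^{p/2}$. Independence then gives $\mathbb E\|P\|^p\le\|\sigma\|^p(1+\xi^2)^{Np/2}$, which implies (8).

Extend $T$ to complex vectors by $\hat T(z,w)=T(\operatorname{Im}z,\operatorname{Im}w)$. Inequalities (4) and (6) remain valid for $\hat T$. Now let $N$ be an independent Poisson variable with mean $t$, and put

$$\Phi(t,\xi,\eta)=\mathbb E\hat T(P,Q).$$

The bounds in (8) become $2e^{t\xi^2}$ and $2e^{t\eta^2}$. The following lemma is the main step.

**Lemma 3.2.** *For all $t,\xi,\eta>0$,*
$$|\Phi(2t,\xi/2,\eta)-\Phi(t,\xi,\eta)|\le8e^{t\xi^2/2+t\eta^2}.$$
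*The same holds with the roles of $\xi$ and $\eta$ exchanged.*

*Proof.* Let $N$ have mean $2t$, and form $J\subset\{1,\dots,N\}$ by retaining each index independently with probability $1/2$. Let $P_J,Q_J$ be the products over $J$ with parameters $\xi,\eta$, and let $Q$ be the product over all indices. We evaluate $\mathbb E\hat T(P_J,Q)$ in two ways.

First condition on $N$ and on all the pairs $(X^j,Y^j)$. Then $Q$ is fixed, and the mean of $P_J$ is exactly
$$\sigma\prod_{j=1}^N\Big(1+\frac{i\xi}2\frac{X^j}\sigma\Big).$$
By (4), $\mathbb E\hat T(P_J,Q)$ is within $2\mathbb E\|P_J\|\|Q\|$ of $\Phi(2t,\xi/2,\eta)$.

Next condition on $N$, on $J$, and on the pairs indexed by $J$. Then $P_J$ is fixed, and the mean of $Q$ is $Q_J$ because $\mathbb EY=0$. Since $|J|$ is Poisson with mean $t$, (4) shows that $\mathbb E\hat T(P_J,Q)$ is also within $2\mathbb E\|P_J\|\|Q\|$ of $\Phi(t,\xi,\eta)$.

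Finally, $\mathbb E\|P_J\|\|Q\|\le2e^{t\xi^2/2+t\eta^2}$ by (8) and the Cauchy–Schwarz inequality. □

### 3.2 Decoupling the products

When the factors are close to 1, the identity $\mathbb EXY^T=0$ lets us decouple $P$ from $Q$. We use Lindeberg's replacement method.

**Lemma 3.3.** *If $0<\xi\le1/n$ and $t\xi^2\le1$, then $|\Phi(t,\xi,\xi)|\le C+CDn^6\xi$.*

*Proof.* Obtain $Q'$ from $Q$ by replacing each $Y^j$ with $\varepsilon_jY^j$, where the $\varepsilon_j$ are independent signs. The mean of $Q'$ over these signs is the real vector $\tau$, and $\hat T(P,\tau)=0$. Since $Q'$ has the same law as $Q$, (4) and (8) give

$$|\mathbb E\hat T(P,Q')|\le C.\tag{9}$$

We next smooth $\hat T$. Let $\zeta,\zeta'\in\mathbb C^n$ have independent components with a fixed smooth density of mean 1, supported in the disk of radius $1/2$ about 1. Set $\tilde T(z,w)=\mathbb E\hat T(z\zeta,w\zeta')$. Two applications of (4) give

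$$|\tilde T(z,w)-\hat T(z,w)|\le C\|z\|\|w\|.\tag{10}$$

For fixed $z,w$, consider $G(u,v)=\tilde T(z(1+iu),w(1+iv))$ on $[-1,1]^{2n}$. This is the integral of $\hat T(z\,\cdot\,,w\,\cdot\,)$ against the product of the $2n$ densities of $(1+iu_a)\zeta_a$ and $(1+iv_a)\zeta'_a$. These densities are supported in the disk of radius 3. Their first three derivatives in the parameter have $L^1$ norms at most $C$. A third-order partial derivative affects at most three of them. By (6), every such derivative of $G$ is therefore bounded by $CD\|z\|\|w\|$.

Fix $N$, and pass from $Q$ to $Q'$ one factor at a time. At step $j$, let $z,w$ be the two products with their $j$th factors omitted. They are independent of $(X^j,Y^j,\varepsilon_j)$. Put $u=\xi X^j/\sigma$ and $v=\xi Y^j/\tau$. Then $(u,v)\in[-1,1]^{2n}$ and $\|u\|_1+\|v\|_1\le2n^2\xi$.

By (7) and symmetry, $(u,v)$ and $(u,\varepsilon_jv)$ have the same first and second moments. Taylor's theorem and (8) bound the change in expectation at step $j$ by $CDn^6\xi^3(1+\xi^2)^{N-1}$. Summing over $j$ and using $\mathbb E[N(1+\xi^2)^{N-1}]=te^{t\xi^2}$, we obtain
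$$|\mathbb E\tilde T(P,Q)-\mathbb E\tilde T(P,Q')|\le CDn^6\xi.$$
The claim follows from (8), (9), and (10). □

*Proof of Theorem 3.1.* Let $t_0=1/20$, and expand $\Phi(t_0,1,1)$ according to the value of $N$. The term $N=0$ vanishes. For $N=1$ we have $\hat T(P,Q)=T(X^1,Y^1)$. Bounding the other terms by (6) and (8), we get

$$\Phi(t_0,1,1)\ge De^{-t_0}\Big(\frac{t_0}2-2\big(e^{2t_0}-1-2t_0\big)\Big)\ge\frac D{100}.$$

Apply Lemma 3.2 alternately in the two parameters, $r$ times in each. Every application costs at most $8e^{3t_0/2}<9$, and we arrive at $\Phi(4^rt_0,2^{-r},2^{-r})$. For $2^r\ge n$, Lemma 3.3 gives
$$\frac D{100}\le18r+C+CDn^62^{-r}.$$
A choice of $r\le CL$ makes the last term at most $D/200$. Hence $D\le CL$, as required. □

## 4 Lower Bounds: Ordering and Thresholding

We now turn to *symmetric norms*, by which we mean norms invariant under permutations and sign changes of the coordinates. Let $B$ be the unit ball, let $B^+=B\cap\mathbb R^n_+$, and normalize so that $\|e_1\|=1$. Define
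$$\varphi(a)=\|e_1+\dots+e_a\|,$$
and extend $\varphi$ to $[1,n]$ by linear interpolation.

Averaging over symmetries shows that the norm is monotone in the absolute values of the coordinates, that $\varphi$ is nondecreasing, and that $\varphi(a)/a$ is nonincreasing. In particular, changing $a$ by a bounded factor changes $\varphi(a)$ by a bounded factor. If $x^*$ is the decreasing rearrangement of $|x|$, then for integers $a$,

$$x_a^*\le\frac1a\sum_{j\le a}x^*_j\le\frac{\|x\|}{\varphi(a)}.\tag{11}$$

### 4.1 Rows and columns

Our first construction is a triangular truncation of a sparse sign matrix, in which the ordering depends on the point of evaluation. It distinguishes the decomposition of the matrix into rows from its decomposition into columns, which no bilinear form can do.

**Proposition 4.1.** *Let $b\ge1$, $1\le k\le m$, and $bm\le n$. Put $\varphi_b(a)=\varphi(ba)/\varphi(b)$. Then*

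$$W(B)\ge\frac c{L^3}\,\frac k{\varphi_b(k)\,\Lambda},\qquad\text{where}\quad\Lambda=\max_{1\le a\le m}\frac{a\big(1+\sqrt{ka/m}\big)}{\varphi_b(a)^2}.\tag{12}$$

*Proof.* The claim is trivial for $m<8$. Otherwise, after decreasing the parameters by bounded factors, we may assume that $b$ is an integer, $m=2^r\ge4$, $k\le m$, and $2bm\le n$.

Averaging over $2m$ disjoint blocks of $b$ coordinates, and discarding the other coordinates, is a projection of norm one. Composition with this projection increases no line noise level and preserves the distance from quadratics. Its range carries a symmetric norm whose normalized function at integers is $\varphi_b$. It therefore suffices to treat $b=1$ and $B\subset\mathbb R^m\times\mathbb R^m$. We may also assume that $\varphi(k)>2$, because taking $a=k$ shows that $k/(\varphi(k)\Lambda)\le\varphi(k)$.

By Lemma A.1, there is a matrix $A\in\{0,\pm1\}^{m\times m}$ with at least $km/2$ nonzero entries, and at most $CLk$ in each row and column, such that

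$$|u^TAv|\le CLa\big(1+\sqrt{ka/m}\big)\tag{13}$$

whenever $a\in\{1,\dots,m\}$ and $u,v\in[-1,1]^m$ each have at most $4a$ nonzero entries.

For $|z|\le1$, let the *level* $\nu(z)$ be the largest $l\in\{0,\dots,r\}$ with $|z|\le1/\varphi(2^l)$. If $(x,y)\in B$, then (11) shows that each of $x,y$ has at most $2^{l+1}$ coordinates of level at most $l$. Define

$$f(x,y)=\sum_{i,j}A_{ij}x_iy_j\,\mathbf 1[\nu(x_i)<\nu(y_j)].$$

We first bound $\omega(f)$. Fix a segment in $B$. Let $\lambda_i$ be the smaller of the levels of $x_i$ at its two endpoints, and define $\mu_j$ from $y_j$ similarly. Along the segment, $\nu(x_i)\ge\lambda_i$ and $\nu(y_j)\ge\mu_j$. We compare $f$ with the quadratic $\sum_{i,j}A_{ij}x_iy_j\mathbf 1[\lambda_i<\mu_j]$, using the identity

$$\mathbf 1[\nu(x_i)<\nu(y_j)]-\mathbf 1[\lambda_i<\mu_j]=\mathbf 1[\mu_j\le\nu(x_i)<\nu(y_j)]-\mathbf 1[\lambda_i<\mu_j\le\nu(x_i)].$$

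The two index sets on the right are disjoint unions, over $l=0,\dots,r$, of the respective rectangles

$$\{i:\nu(x_i)=l\}\times\{j:\mu_j\le l<\nu(y_j)\},\qquad\{i:\lambda_i<l\le\nu(x_i)\}\times\{j:\mu_j=l\}.$$

Each side of each rectangle has at most $2^{l+2}$ elements, and the corresponding coordinates have magnitude at most $1/\varphi(2^l)$. By (13), each rectangle contributes at most $CL\Lambda$. Hence $\omega(f)\le CL^2\Lambda$.

We next bound $E=\underline\epsilon(B,f)$ from below. Let $\delta=1/(C_1L\varphi(k))$, where $C_1\ge2$ is an absolute constant large enough that every row and column of $\delta A$ has norm at most $1/2$. For $l=\lceil\log_2k\rceil$ we have $2<\varphi(2^l)\le2\varphi(k)$, and so $\nu(1/2)<l\le\nu(\delta)$. Writing $A_{i\cdot}$ and $A_{\cdot j}$ for the rows and columns, we obtain

$$\sum_if(e_i/2,\delta A_{i\cdot})\ge\frac{\delta km}4,\qquad\sum_jf(\delta A_{\cdot j},e_j/2)=0.$$

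The function $f$ is odd in $x$ and in $y$. Taking the corresponding odd part of a best quadratic gives a bilinear form $x^TMy$ within $E$ of $f$. For this form, both sums equal $\frac\delta2\sum_{i,j}M_{ij}A_{ij}$. Thus $2mE\ge\delta km/4$, and Lemma 2.2 gives (12). □

### 4.2 Locally active squares

The second construction is a signed sum of squares, only a few of which are active on any segment. The counting argument is of the kind used for expander matrices in sparse recovery.

**Proposition 4.2.** *For $1\le s\le t\le n$, and for $K=B$ or $K=B^+$,*

$$W(K)\ge\frac c{L^2}\,\frac st\,\frac{\min\{s,\varphi(t)\}^2}{\varphi(s)^2}.\tag{14}$$

*Proof.* We may assume that $s,t$ are integers. We may also assume that $\min\{s,\varphi(t)\}>C_1L\varphi(s)$ for a large absolute constant $C_1$, since otherwise (14) follows from $W\ge1$.

Let $M=\lceil t/s\rceil$ and $N=p_n+1$. By Lemma A.2, there are sets $S_1,\dots,S_N\subset\{1,\dots,t\}$, with sizes between $s/2$ and $2s$, such that

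$$|S_i\cap S_j|\le CL(1+s^2/t)\quad(i\ne j),\qquad\sum_{i\in I}|S_i\cap J|\le CL(|J|+M)\tag{15}$$

for all $I$ of size $M$ and all $J\subset\{1,\dots,t\}$.

Put $u_i(x)=\sum_{a\in S_i}x_a$. For $x\in B$, apply the second bound in (15) to $J=\{a\le t:|x_a|>z\}$ and integrate over $z\in[0,1]$. By (11),
$$\sum_{i\in I}|u_i(x)|\le CL\Big(\frac t{\varphi(t)}+M\Big)\le M\vartheta,\qquad\text{where }\ \vartheta=C_0L\Big(1+\frac s{\varphi(t)}\Big)$$
and $C_0$ is a sufficiently large absolute constant, independent of $C_1$. Hence fewer than $M$ indices are *active* at $x$, in the sense that $|u_i(x)|>\vartheta$.

Consider the points $x^j=\mathbf 1_{S_j}/(2\varphi(s))\in B^+$. Since $s^2/(t\varphi(s))\le s/\varphi(t)$, the first bound in (15) shows that no $i\ne j$ is active at $x^j$. On the other hand, $u_j(x^j)\ge s/(4\varphi(s))>\vartheta$ when $C_1\ge8C_0$.

Because $N>p_n$, there are numbers $c_j$ with $\sum_j|c_j|=1$ and $\sum_jc_jq(x^j)=0$ for every quadratic $q$. Define

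$$f(x)=\sum_i\operatorname{sign}(c_i)\,u_i(x)^2\,\mathbf 1[|u_i(x)|>\vartheta].$$

By (3), $\underline\epsilon(K,f)\ge s^2/(16\varphi(s)^2)$.

An index that is active somewhere on a segment is active at an endpoint, so there are fewer than $2M$ such indices. The sum of their untruncated signed squares is a quadratic within $2M\vartheta^2$ of $f$ on that segment. Thus $\omega(f)\le2M\vartheta^2$, and Lemma 2.2 gives (14). □

## 5 Symmetric Trust Regions

For a symmetric norm, define

$$\rho_1=\frac n{\varphi(n)},\qquad\rho_2=\max_{1\le s\le t\le n}\frac{s\,\varphi(t)^2}{t\,\varphi(s)^2},\qquad\Gamma=\min\{\rho_1,\rho_2\}.$$

By (11), $\rho_1$ is the best constant in $\|x\|\le\|x\|_1\le\rho_1\|x\|$. The following standard estimate identifies $\rho_2$.

**Lemma 5.1.** *Every symmetric norm satisfies $c\rho_2\le T_2^2\le C\rho_2L^4$.*

*Proof.* For integers $s\le t$, splitting $t$ coordinates into groups of size at most $s$ gives $\varphi(t)^2\le T_2^2\lceil t/s\rceil\varphi(s)^2$. This proves the first bound.

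For the second, let $\sum_j\|x_j\|^2=1$, and put $v=(\sum_jx_j^2)^{1/2}$ componentwise. Hoeffding's inequality and a union bound over coordinates give $\mathbb E\|\sum_j\varepsilon_jx_j\|^2\le CL\|v\|^2$. By (11), for each integer $t\le n$,
$$t(v_t^*)^2\le\sum_{s\le t}\frac1{\varphi(s)^2}\le\frac{\rho_2t}{\varphi(t)^2}\sum_{s\le t}\frac1s.$$
Splitting $v^*$ into dyadic blocks now gives $\|v\|\le\sum_{2^l\le n}v^*_{2^l}\varphi(2^l)\le CL^{3/2}\sqrt{\rho_2}$. □

### 5.1 The dichotomy

The next theorem shows that our two constructions together cover every symmetric norm.

**Theorem 5.2.** *The unit ball $B$ of every symmetric norm on $\mathbb R^n$ satisfies*

$$c\,\Gamma^{1/13}L^{-3}\le W(B)\le C\min\{\rho_1L,\ \rho_2L^5\}.$$

*Consequently, along any sequence of symmetric norms, $W(B)$ is bounded by a power of $\log n$ if and only if $\min\{\rho_1,T_2\}$ is.*

*Proof.* The first upper bound follows from (5), Proposition 2.3, and Theorem 2.1(2). The second follows from Lemma 5.1 and Theorem 2.1(3).

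For the lower bound, put $\gamma=\Gamma^{1/13}$ and
$$g(a)=\frac a{\varphi(a)},\qquad h(a)=\frac{\varphi(a)^2}a=\frac a{g(a)^2}.$$
The function $g$ is continuous and nondecreasing, with $g(1)=1$, $g(a)\le a$, and $g(n)\ge\Gamma$. The function $h(a)/a$ is nonincreasing.

Choose $s\le t$ with $h(t)/h(s)=\rho_2$. Then $t/s\ge\rho_2\ge\Gamma$, and maximality gives $h(a)\ge h(s)$ on $[s,t]$. There are three cases.

1. *Suppose that $g(\Gamma s)\ge\gamma g(s)$.* Apply Proposition 4.1 with $b=s$, $m=t/s$, and $k=\Gamma$. We have $k/\varphi_b(k)\ge\gamma$. For $1\le a\le m$, we also have $h(sa)\ge h(t)a/m$, and hence
$$\frac a{\varphi_b(a)^2}=\frac{h(s)}{h(sa)}\le\min\Big\{1,\frac m{\Gamma a}\Big\}.$$
Thus $\Lambda\le2$, and $W(B)\ge c\gamma L^{-3}$.

2. *Suppose that $g(\Gamma s)<\gamma g(s)$ and $g(s)\ge\gamma^2$.* Apply Proposition 4.2 to $s$ and $t'=\gamma^3s\le\Gamma s$. It gives
$$W(B)\ge\frac c{L^2}\min\Big\{\frac{g(s)^2}{\gamma^3},\ \frac{\gamma^3g(s)^2}{g(t')^2}\Big\}\ge\frac{c\gamma}{L^2}.$$

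3. *In the remaining case, $g(\Gamma)\le g(\Gamma s)<\gamma^3$.* Choose $m$ with $g(m)=\gamma^{11/2}$, and apply Proposition 4.1 with $b=1$ and $k=m$. Here $\Lambda\le2\max_{a\le m}g(a)^2/\sqrt a$. For $a\le\Gamma$, the quotient is at most $g(a)^{3/2}\le\gamma^{9/2}$. For $\Gam\!a\le a\le m$, it is at most $\gamma^{11-13/2}=\gamma^{9/2}$. Again $W(B)\ge c\gamma L^{-3}$.

The last assertion of the theorem follows from Lemma 5.1. □

### 5.2 Special cases

For specific regions, the propositions of Section 4 give much better exponents than $1/13$.

**Theorem 5.3.** *Let $1<p<2$ and $\theta=1-1/p$. Then the following hold:*

1. *If $p\le4/3$, then $c\,n^\theta L^{-3}\le W(B_p^n)\le C\,n^\theta L$.*
2. *If $p>4/3$, then $c\,n^{2\theta(1-2\theta)}L^{-3}\le W(B_p^n)\le C\,n^{\min\{\theta,1-2\theta\}}L^5$.*

*Proof.* Up to absolute factors, $\varphi(a)=a^{1-\theta}$, $\rho_1=n^\theta$, and $\rho_2=n^{1-2\theta}$. Theorem 5.2 gives the upper bounds.

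For the lower bounds, take $b=1$ and $m=n$ in Proposition 4.1. Then $k/\varphi(k)\ge ck^\theta$ and
$$\Lambda\le C\Big(1+\sqrt{k/n}\ \max_{1\le a\le n}a^{2\theta-1/2}\Big).$$
We obtain $\Lambda\le C$ by choosing $k=n$ when $\theta\le1/4$, and $k=n^{2-4\theta}$ when $\theta>1/4$. □

Together with Theorem 3.1 and the case $p=1$ from [4], this shows that, for fixed $p$, the factor $W(B_p^n)$ has order $\log n$ if and only if $p=1$ or $2\le p\le\infty$. Moreover, [4, Corollary 2.6] states that $w_3(B)\le C(d)w_d(B)$ for every unit ball $B$ and every $d\ge3$. Conjecture 2 of [4] therefore fails for every $1<p<2$ in every degree of at least two.

Our last result concerns bound constraints together with a single budget constraint.

**Theorem 5.4.** *For an integer $1\le s\le n$, let $K_s=\{x\in[0,1]^n:\sum_ax_a\le s\}$. Then*

$$c\,L^{-2}\min\{s,n/s\}\le W(K_s)\le C\,L^6\min\{s,n/s\}.$$

*Proof.* We have $K_s=B^+$ for the symmetric norm $\max\{\|x\|_\infty,\|x\|_1/s\}$. For this norm, $\varphi(a)=\max\{1,a/s\}$, $\rho_1=s$, and $\rho_2=n/s$. Proposition 4.2 with $t=\min\{s^2,n\}$ gives the lower bound. Since $B^+\subset B\subset B^+-B^+$, Proposition 2.3 gives $W(K_s)\le CL\,W(B)$. The upper bound now follows from Theorem 5.2. □

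The factor is thus polylogarithmic for the simplex $K_1$ and for the box $K_n$, but it is $n^{1/2+o(1)}$ at $s=\lceil\sqrt n\,\rceil$.

## 6 Concluding Remarks

We have studied the factor by which a noise level valid on all segments must be enlarged so that the model problem (1) is feasible on all sample sets. The results fall into three groups:

- **Boxes.** The factor has exact order $\log n$ on boxes, and uniformly on $\ell_p$ balls with $p\ge2$.
- **Classification.** For symmetric norms, the factor lies between two fixed powers of the explicit quantity $\Gamma$, up to logarithms.
- **Polynomial growth.** The exponent is determined for $\ell_p$ balls with $1<p\le4/3$ and for boxes with a budget constraint. It is positive for every $1<p<2$.

We have not determined the exponent for $4/3<p<2$. The two exponents in Theorem 5.3(2) have ratio tending to 1 at both ends of this interval, but they differ inside it. The upper bound for boxes also concerns only the existence of a model; it gives no bound on the number of lines needed to estimate $\omega(f)$.

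## A Appendix

### A.1 Proof of Proposition 2.3

*Proof.* Let $f\in C(K)$ satisfy $\omega(f)\le1$, and set
$$F(x,y)=2f\Big(\frac{x+y}2\Big)-\frac{f(x)+f(y)}2.$$
Then $F$ is symmetric and $F(x,x)=f(x)$. For a quadratic $f$, the function $F$ is affine in each argument.

By Theorem 2.1(1), $f$ is within $C$ of a quadratic on every triangle in $K$. The second differences of $F(\cdot,y)$ are therefore bounded by $C$. Hence $F(\cdot,y)$ is within $\kappa=Cw_2(K)$ of an affine function. It follows that
$$F_0(x,y)=F(x,y)-F(x,0)-F(0,y)+F(0,0)$$
is, in each argument, within $4\kappa$ of a linear function on $K$.

Write each unit vector as $u=u^+-u^-$, where $u^\pm\in K$ minimize $\|u^+\|_2^2+\|u^-\|_2^2$. This choice is unique and Borel, and $(-u)^\pm=u^\mp$. For unit vectors $u,v$, put
$$T(u,v)=F_0(u^+,v^+)-F_0(u^-,v^+)-F_0(u^+,v^-)+F_0(u^-,v^-),$$
and extend $T$ by homogeneity. Then $T/(16\kappa)$ is almost bilinear.

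Comparing with the linear approximations of $F_0$, first in one argument and then in the other, gives $|T-F_0|\le C\kappa$ on $K\times K$. Since $f(x)=F_0(x,x)+2F(x,0)-f(0)$, the function $f$ is within $C\kappa$ of $T(x,x)$ plus an affine function on $K$. Approximating $T$ by a bilinear form proves that $W(K)\le C\kappa(1+\beta(B))$.

Finally, let $x=t_0x^0+t_1x^1$ be a convex combination of two points of $B$. Two applications of (4) show that $T(x,x)$ is within $C\kappa$ of $\sum_{i,j}t_it_jT(x^i,x^j)$. Thus $x\mapsto T(x,x)$ has line noise level at most $C\kappa$ on $B$. Lemma 2.2 gives $W(K)\le C\kappa W(B)$. □

### A.2 Two random constructions

We use the Chernoff bounds for a binomial variable $Z$ with mean $\mu$:
$$\Pr(Z\le\mu/2)\le e^{-\mu/8},\qquad\Pr(Z\ge2\mu)\le e^{-\mu/3},\qquad\Pr(Z\ge R)\le2^{-R}\quad(R\ge6\mu).$$

**Lemma A.1.** *Let $m\ge4$ be an integer and $2\le k\le m\le n$. There is a matrix $A\in\{0,\pm1\}^{m\times m}$ satisfying (13), with at least $km/2$ nonzero entries and at most $CLk$ in each row and column.*

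*Proof.* Choose the entries independently, with each of $\pm1$ having probability $k/(2m)$. The bound on the total count fails with probability at most $e^{-1}$. For large $C$, the row and column bounds fail with probability at most $1/10$.

By bilinearity, it suffices to check (13) for $u,v\in\{0,\pm1\}^m$. For each $a$, there are at most $(2m+1)^{8a}$ admissible pairs. Each $u^TAv$ is a sum of independent centered terms bounded by 1, with total variance $V\le16a^2k/m$. Bernstein's inequality gives
$$\Pr\big(|u^TAv|>\sqrt{2Vz}+z\big)\le2e^{-z}.$$
Taking $z=CLa$ and summing over all pairs and all $a$ makes the failure probability at most $1/10$. □

**Lemma A.2.** *Let $s,t$ be integers with $C_1L\le s\le t\le n$, where $C_1$ is sufficiently large. Let $M=\lceil t/s\rceil$ and $N=p_n+1$. There are $N$ subsets of $\{1,\dots,t\}$, with sizes between $s/2$ and $2s$, that satisfy (15) with $C$ independent of $C_1$.*

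*Proof.* Include each element in each set independently with probability $s/t$. Since $\log N\le CL$, the Chernoff bounds give the assertions about sizes and pairwise intersections with probability at least $3/4$.

For $|I|=M$ and $|J|=j$, the sum in (15) is binomial with mean $Mjs/t\le2j$. There are at most $N^Mn^j$ such pairs $(I,J)$. The total failure probability is at most
$$\sum_{j\ge1}N^Mn^j2^{-CL(j+M)},$$
which is below $1/4$ for large $C$. □
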